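\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title[A short proof of the ODE characterisation of MMOT]{A short proof of the ODE characterisation of multi-marginal optimal transport with pairwise costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Nenna and Pass: along a one parameter family of pairwise costs, the potential of a discrete entropic multi-marginal transport problem is the unique solution of an ordinary differential equation started at a two marginal potential. We integrate the equation exactly. It says that the gradient of the reduced dual functional is conserved, so its solution is unique because the minimizer is. No bound on the trajectory, uniform convexity, Lipschitz estimate or Cauchy--Lipschitz theorem is needed, and the initial condition follows from a one line factorization. The same argument solves the equation globally from every initial datum.
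\end{abstract}

\maketitle

\section{Introduction}

In multi-marginal optimal transport one is given $m$ probability measures and a cost $c$, and looks for a coupling $\gamma$ of these measures for which
\[
\int c(x^1,\dots,x^m)\,\dd\gamma
\]
is as small as possible. Pairwise costs $c=\sum_{i<j}w(x^i,x^j)$ appear in the study of Wasserstein barycenters \cite{AC} and in density functional theory \cite{BDG,CFK}. A standard way to compute solutions is to discretize the marginals, add an entropy term and run the Sinkhorn algorithm \cite{BCCNP}.

Nenna and Pass \cite{NP} proposed a continuation method instead. They multiply the interactions that do not involve $x^1$ by a parameter $\epsilon\in[0,1]$ and follow the optimal potential $\phi(\epsilon)$, which minimizes a reduced dual functional $\tilde\Phi(\cdot,\epsilon)$. Their main result \cite[Theorem 12]{NP} states that this curve is $C^1$ and is the unique solution of a Cauchy problem whose initial datum is a two marginal potential. Their proof uses four lemmas, inspired by \cite{Carlier}, to bound the potentials and to show that, on the resulting bounded set, $\tilde\Phi$ is strongly convex with Lipschitz second derivatives. It then applies the implicit function theorem and the Cauchy--Lipschitz theorem. The initial datum is identified through the primal problem, by disintegrating the plan and using subadditivity of the entropy.

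The shortest earlier argument of this kind that we know is due to Hiew, Nenna and Pass \cite[Lemmas 2.3 and 3.1, Theorem 3.2]{HNP}. It concerns a related equation, for the costs $\epsilon c$ and the dual functional with no potential eliminated by partial maximization. Compactness replaces the explicit estimates, but the plan is the same: confine the curve to a bounded set, obtain uniform convexity and a Lipschitz vector field there, and apply Cauchy--Lipschitz. This plan is also followed in the semi-discrete setting \cite{NOP,CNOP}.

Our aim is to show that all of these steps can be dropped. The proof rests on three observations.
\begin{enumerate}
\item At $\epsilon=0$, the functional $\tilde\Phi$ \emph{equals} $m-1$ times the two marginal functional. This gives the initial condition without any reference to the primal problem.
\item The Hessian of $\tilde\Phi$ is an average of variances, and is therefore positive definite at every normalized potential. No lower bound is required.
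\item The differential equation is \emph{equivalent} to the constancy of $\nabla_\phi\tilde\Phi$ along the curve. A solution that starts at a minimizer thus consists of minimizers, and there is only one for each $\epsilon$.
\end{enumerate}
Beyond elementary calculus we use only the finite dimensional implicit function theorem, which \cite{NP} and \cite{HNP} use as well. We obtain uniqueness among all differentiable curves of normalized potentials, with no bound imposed.

The individual ingredients are known, and our contribution is the simplification obtained by combining them. That a continuation equation conserves the map from which it is derived is classical, and underlies Davidenko's method \cite{Davidenko,AG}. In optimal transport it was noted by Carlier, Galichon and Santambrogio \cite[Section 3]{CGS}, who use it to keep the trajectory in a region where they then prove Lipschitz and eigenvalue bounds. The variance formula and the existence argument in Lemma \ref{lem:convex} are standard for exponential families \cite{BN}. Smooth dependence of entropic potentials has been derived from the implicit or inverse function theorem in \cite{CL,Delalande}, among other places. Finally, tree-structured problems are known to split at an interior node with prescribed marginal \cite{HRCK,HSZKC}; observation (1) is a dual form of this fact for a star.

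Section \ref{sec:dual} introduces the reduced dual problem and identifies it at $\epsilon=0$. Section \ref{sec:ode} formulates the equation and proves the theorem. Section \ref{sec:algo}, which is not needed for the proof, treats inexact initial data and the non-symmetric case.

\section{The regularized multi-marginal problem and its dual}\label{sec:dual}

Fix $m\geq2$ and $\eta>0$. Let $\rho$ be a probability measure with finite support $X$, so that $\rho_x>0$ for all $x\in X$, and write $\ip{\phi}{\rho}=\sum_x\phi_x\rho_x$. For a cost $c:X^m\to\R$ and $m$ marginals equal to $\rho$, the dual of the entropic transport problem is to maximize
\begin{equation}\label{eq:dual}
\sum_{i=1}^m\ip{\phi^i}{\rho}-\eta\sum_{x^1,\dots,x^m\in X}\exp\Big(\frac{\sum_i\phi^i_{x^i}-c(x^1,\dots,x^m)}{\eta}\Big)\rho_{x^1}\cdots\rho_{x^m}
\end{equation}
over $\phi^1,\dots,\phi^m\in\R^X$. We write points of $X^m$ as $(y,\bar x)$ with $\bar x=(x^2,\dots,x^m)$, and put
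\[
\tilde\rho_{\bar x}=\rho_{x^2}\cdots\rho_{x^m},\qquad (\Lambda\phi)_{\bar x}=\phi_{x^2}+\dots+\phi_{x^m}.
\]

\subsection{Pairwise costs}
Let $w:X\times X\to\R$ be symmetric. The costs considered in \cite{NP} are
\[
c_\epsilon(y,\bar x)=\sum_{i=2}^m w(y,x^i)+\epsilon\sum_{2\leq i<j\leq m}w(x^i,x^j).
\]
We allow every $\epsilon\in\R$, so that the endpoints of $[0,1]$ need no special treatment.

We recall the reduction to a single potential. For $c=c_\epsilon$, the function \eqref{eq:dual} is concave and symmetric in $\phi^2,\dots,\phi^m$, so it does not decrease when these are all replaced by their average $\phi$. It then reads
\[
(m-1)\ip{\phi}{\rho}+\sum_{y\in X}\rho_y\big(\phi^1_y-\eta\, e^{\phi^1_y/\eta}Z_y(\phi,\epsilon)\big),
\]
where
\begin{equation}\label{eq:Z}
Z_y(\phi,\epsilon)=\sum_{\bar x\in X^{m-1}}\exp\Big(\frac{(\Lambda\phi)_{\bar x}-c_\epsilon(y,\bar x)}{\eta}\Big)\tilde\rho_{\bar x}.
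\end{equation}
The maximum over $\phi^1$ is attained at $\phi^1_y=-\eta\log Z_y$ and equals $-\tilde\Phi(\phi,\epsilon)-\eta$, with
\begin{equation}\label{eq:Phi}
\tilde\Phi(\phi,\epsilon)=-(m-1)\ip{\phi}{\rho}+\eta\sum_{y\in X}\rho_y\log Z_y(\phi,\epsilon).
\end{equation}
The optimal potentials are thus the minimizers of $\tilde\Phi(\cdot,\epsilon)$. In particular, taking $m=2$, the optimal potentials of the two marginal problem with cost $w$ are the minimizers of
\[
\tilde\Phi_w(\phi)=-\ip{\phi}{\rho}+\eta\sum_{y\in X}\rho_y\log\sum_{x\in X}e^{(\phi_x-w(y,x))/\eta}\rho_x .
\]

\begin{proposition}\label{prop:initial}
We have $\tilde\Phi(\cdot,0)=(m-1)\tilde\Phi_w$.
\end{proposition}

\begin{proof}
At $\epsilon=0$ the sum \eqref{eq:Z} factorizes:
\[
Z_y(\phi,0)=\Big(\sum_{x\in X}e^{(\phi_x-w(y,x))/\eta}\rho_x\Big)^{m-1}.\qedhere
\]
\end{proof}

\section{The ODE characterisation}\label{sec:ode}

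\subsection{Formulation of the Cauchy problem}
Adding a constant to $\phi$ does not change $\tilde\Phi$. As in \cite{NP}, we therefore fix $x_0\in X$ and work in the Euclidean space
\[
E=\{\phi\in\R^X:\phi_{x_0}=0\}.
\]
The function $\tilde\Phi$ is $C^\infty$ on $E\times\R$, since each $Z_y$ is smooth and positive. Gradients and Hessians are taken in $E$, that is, in the coordinates $\phi_x$ with $x\neq x_0$; on $\R^X$ the Hessian would be singular. The equation of \cite{NP}, for a curve $u$ in $E$, is
\begin{equation}\label{eq:ode}
\frac{\dd u}{\dd\epsilon}(\epsilon)=-\big[D^2_{\phi,\phi}\tilde\Phi(u(\epsilon),\epsilon)\big]^{-1}(\partial_\epsilon\nabla_\phi\tilde\Phi)(u(\epsilon),\epsilon).
\end{equation}
Its initial datum is the two marginal potential $\phi_w$, the minimizer of $\tilde\Phi_w$ on $E$. The next lemma shows that the inverse in \eqref{eq:ode} exists and, applied with $m=2$, that $\phi_w$ is well defined.

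\subsection{Well posedness}

\begin{lemma}\label{lem:convex}
The Hessian $D^2_{\phi,\phi}\tilde\Phi$ is positive definite at every point of $E\times\R$. For each $\epsilon$, the function $\tilde\Phi(\cdot,\epsilon)$ has a minimizer on $E$, and this is its only critical point.
\end{lemma}

\begin{proof}
Dividing the terms of \eqref{eq:Z} by their sum gives a probability measure $p_y$ on $X^{m-1}$ which charges every point. For $v\in E$, the first two derivatives of $t\mapsto\eta\log Z_y(\phi+tv,\epsilon)$ at $t=0$ are $\ip{\Lambda v}{p_y}$ and $\eta^{-1}\big(\ip{(\Lambda v)^2}{p_y}-\ip{\Lambda v}{p_y}^2\big)$. Hence
\[
D^2_{\phi,\phi}\tilde\Phi(\phi,\epsilon)(v,v)=\frac1\eta\sum_{y\in X}\rho_y\Var_{p_y}(\Lambda v).
\]
This is positive unless $\Lambda v$ is constant. In that case $v$ is constant, because $(\Lambda v)_{(x,\dots,x)}=(m-1)v_x$, and so $v=0$. Thus $\tilde\Phi(\cdot,\epsilon)$ is strictly convex and has at most one critical point.

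To see that a minimizer exists, keep in \eqref{eq:Z} only the term $\bar x=(x,\dots,x)$, where $\phi_x=\max\phi$. This gives $\eta\log Z_y\geq(m-1)\max\phi-C$ with $C$ independent of $\phi$ and $y$, so
\begin{equation}\label{eq:coercive}
\frac{\tilde\Phi(\phi,\epsilon)+C}{m-1}\geq\max\phi-\ip{\phi}{\rho}\geq(\min\rho)(\max\phi-\min\phi).
\end{equation}
On $E$ we have $\max\phi-\min\phi\geq\|\phi\|_\infty$. Hence $\tilde\Phi(\cdot,\epsilon)$ tends to $+\infty$ at infinity and attains its minimum.
\end{proof}

The following statement contains \cite[Theorem 12]{NP}.

\begin{theorem}\label{thm:main}
Let $\phi(\epsilon)$ be the minimizer of $\tilde\Phi(\cdot,\epsilon)$ on $E$. The curve $\epsilon\mapsto\phi(\epsilon)$ is $C^\infty$, and it is the unique differentiable curve $u:[0,1]\to E$ that solves \eqref{eq:ode} with $u(0)=\phi_w$.
\end{theorem}

\begin{proof}
Put $G=\nabla_\phi\tilde\Phi$. By Lemma \ref{lem:convex}, $D_\phi G$ is invertible everywhere and $\phi(\epsilon)$ is the only zero of $G(\cdot,\epsilon)$. The implicit function theorem, applied at $(\phi(\epsilon_0),\epsilon_0)$, gives a $C^\infty$ curve of zeros for $\epsilon$ near any given $\epsilon_0$. That curve can only be $\phi$, which is therefore $C^\infty$. By Proposition \ref{prop:initial}, $\phi(0)=\phi_w$.

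For any differentiable curve $u$ in $E$, the chain rule gives
\[
\frac{\dd}{\dd\epsilon}\,G(u(\epsilon),\epsilon)=D_\phi G(u(\epsilon),\epsilon)\,u'(\epsilon)+\partial_\epsilon G(u(\epsilon),\epsilon).
\]
Consequently, on any interval,
\begin{equation}\label{eq:integral}
u\text{ solves \eqref{eq:ode}}\quad\Longleftrightarrow\quad G(u(\epsilon),\epsilon)\text{ does not depend on }\epsilon.
\end{equation}
Since $G(\phi(\epsilon),\epsilon)=0$, the curve $\phi$ is a solution. Conversely, a solution with $u(0)=\phi_w$ satisfies $G(u(\epsilon),\epsilon)=G(\phi_w,0)=0$, so $u(\epsilon)=\phi(\epsilon)$ for every $\epsilon$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Proposition \ref{prop:initial} takes the place of Proposition 1 and Corollary 2 of \cite{NP}, and the variance formula takes the place of Lemmas 9 and 10. The equivalence \eqref{eq:integral} removes the need for Lemmas 7 and 8, the appendix and the Cauchy--Lipschitz theorem. The mixed derivative $\partial_\epsilon\nabla_\phi\tilde\Phi$ is never computed. Our only estimate, \eqref{eq:coercive}, serves to prove that the minimizer exists, which \cite{NP} takes as known. We do not reprove the explicit bounds on the potential and on the Hessian given in \cite{NP}; they are not part of the theorem.
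\end{remark}

\section{Consequences for the algorithm}\label{sec:algo}

The algorithm of \cite{NP} applies Euler and Runge--Kutta schemes to \eqref{eq:ode}. The regularity on which these schemes rely is still available: by Lemma \ref{lem:convex}, the vector field in \eqref{eq:ode} is $C^\infty$ on all of $E\times\R$.

In practice $\phi_w$ is known only approximately, and \eqref{eq:integral} describes the effect of this error exactly. With $p_y$ as in the proof of Lemma \ref{lem:convex}, the plan associated with $(\phi,\epsilon)$ is $\gamma_{y,\bar x}=\rho_y\,p_y(\bar x)$. Its first marginal is $\rho$. By symmetry its other marginals are all equal to one probability vector $\sigma(\phi,\epsilon)$, which has positive entries.

\begin{corollary}
For every $u_0\in E$, equation \eqref{eq:ode} has a unique solution $u:\R\to E$ with $u(0)=u_0$. It depends smoothly on $(u_0,\epsilon)$, and the marginal error $\sigma(u(\epsilon),\epsilon)-\rho$ does not depend on $\epsilon$.
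\end{corollary}

\begin{proof}
The first derivative computed in Lemma \ref{lem:convex} gives
\begin{equation}\label{eq:gradient}
\ip{v}{G(\phi,\epsilon)}=(m-1)\ip{v}{\sigma(\phi,\epsilon)-\rho}\qquad(v\in E).
\end{equation}
Let $\sigma_0=\sigma(u_0,0)$. Then $G(\phi,\epsilon)-G(u_0,0)$ is the gradient of the functional obtained from \eqref{eq:Phi} by replacing $\ip{\phi}{\rho}$ with $\ip{\phi}{\sigma_0}$. This functional has the same Hessian as $\tilde\Phi$ and satisfies \eqref{eq:coercive} with $\sigma_0$ in place of $\rho$. So the equation $G(u,\epsilon)=G(u_0,0)$ has exactly one root $u(\epsilon)$ for each $\epsilon$, and $u(0)=u_0$. The root is smooth in $(u_0,\epsilon)$ by the implicit function theorem, and it is the unique solution of the Cauchy problem by \eqref{eq:integral}. Finally, by \eqref{eq:gradient}, $G$ determines $\sigma_x$ for $x\neq x_0$, and hence the whole probability vector $\sigma$.
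\end{proof}

\subsection{The non-symmetric case}
The proof also covers the extension described in \cite[Remark 4]{NP}. Let the marginals $\mu^i$ have finite supports $X^i$, and let $c_\epsilon$ be built from arbitrary real valued interactions $w_{ij}$. The unknown is now $\phi=(\phi^2,\dots,\phi^m)$, where each $\phi^i$ vanishes at a chosen point of $X^i$. In \eqref{eq:Z} take $(\Lambda\phi)_{\bar x}=\sum_{i\geq2}\phi^i_{x^i}$ and $\tilde\rho=\mu^2\otimes\dots\otimes\mu^m$, and put
\[
\tilde\Phi(\phi,\epsilon)=-\sum_{i=2}^m\ip{\phi^i}{\mu^i}+\eta\sum_{y\in X^1}\mu^1_y\log Z_y(\phi,\epsilon).
\]
At $\epsilon=0$ the sum $Z_y$ again factorizes, so $\tilde\Phi(\phi,0)$ is the sum over $i\geq2$ of the two marginal functionals for $(\mu^1,\mu^i,w_{1i})$ evaluated at $\phi^i$. If $\Lambda v$ is constant, varying one coordinate at a time shows that each $v^i$ is constant, hence zero, so the Hessian is positive definite. Keeping in $Z_y$ a term in which each $x^i$ maximizes $\phi^i$ gives
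\[
\tilde\Phi(\phi,\epsilon)+C\geq\sum_{i=2}^m(\min\mu^i)\,\|\phi^i\|_\infty .
\]
Thus Lemma \ref{lem:convex} holds, and the proof of Theorem \ref{thm:main} applies unchanged, with the $m-1$ two marginal potentials as initial datum.

\end{document}
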